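\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}

\begin{document}
\title[Frequency-domain stabilization in Banach space]{A Gearhart--Pr\"uss--Huang theorem for almost lossless feedback systems in Banach space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study closed-loop systems $\dot y=Ay-\mu BCy$ on an arbitrary complex Banach space, which generate groups depending holomorphically on the gain $\mu$ in a disc centered at $0$. We assume that small imaginary gains preserve the norm, exactly or in an approximate sense. For bounded $BC$ it is enough that products of the groups generated by $A$ and $iBC$ grow at most polynomially. We prove that, for every gain in the disc, the growth bound equals the abscissa of uniform boundedness of the resolvent, as in Hilbert space. If the norm is preserved exactly and the closed loop is contractive for $\re\mu>0$, then exponential stability for one such gain, exponential stability for all of them, a resolvent estimate and an observability inequality are equivalent. Applications to bilinear systems are given. An example in $L^1$ shows that polynomial growth cannot be replaced by exponential growth at any positive rate.
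\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $A$ generate a $C_0$-group $S(t)$ on a complex Banach space $X\ne\{0\}$. Feeding back the output $Cy$ of the system $\dot y=Ay+Bu$ with a gain $\mu$ leads to
\begin{equation}\label{SF}
\dot y(t)=A_\mu y(t),\qquad A_\mu=A-\mu BC,\qquad y(0)=y_0\in X.
\end{equation}
The operators $B$ and $C$ may be unbounded, and then the domain of $A_\mu$ may depend on $\mu$. For $\cB=BC$, equation \eqref{SF} is also the bilinear system
\begin{equation}\label{S}
\dot y(t)=Ay(t)+v(t)\cB y(t),\qquad y(0)=y_0,
\end{equation}
under the constant control $v=-\mu$.

In Hilbert space there are two standard tests for the exponential stability of \eqref{SF}. The first is in the time domain. A conservative system with symmetric damping is exponentially stable if and only if the undamped system is observable. This is due to Haraux \cite{Har} for bounded damping, and to Ammari and Tucsnak \cite{AT} for unbounded damping with a bounded transfer function. Chorfi and Ouzahra \cite{CO} recently treated contraction semigroups with Miyadera damping. The second test is in the frequency domain. By the theorem of Gearhart, Pr\"uss and Huang \cite{Ge,Pr,Hu},
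\begin{equation}\label{GP}
\omega_0(A_\mu)=s_0(A_\mu),
\end{equation}
where $\omega_0$ is the growth bound and $s_0$ is the abscissa of uniform boundedness of the resolvent. This reduces stabilization to a stationary estimate and identifies the exact decay rate (see \cite{Liu,CST}).

Ammari, El Alaoui and Ouzahra \cite{AEO} carried the first test, as a sufficient condition, to contraction semigroups on nonreflexive spaces. Their observability inequality is written with the duality map. They also require a small gain, a Lipschitz property involving the duality map, and a closed-loop domain independent of the gain.

The second test is usually proved with Plancherel's theorem, and it fails in general Banach spaces, even in $L^p$ (see \cite{DS}). It remains valid for positive semigroups on $L^p$ \cite{We}, for eventually norm continuous semigroups and bounded groups \cite{EN}, and for hyperbolic systems in one space variable \cite{Li}. For general semigroups one has either to restrict to smooth data \cite{WW} or to replace the resolvent bound by a Fourier multiplier condition \cite{LM}.

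We show here that \eqref{GP} follows from a property of the feedback, whatever the geometry of $X$. Call the system \emph{lossless} if small purely imaginary gains preserve the norm. For bounded $\cB$ this means that $S$ is isometric and that $\langle\cB y,y^*\rangle$ is real whenever $y^*$ belongs to the duality set of $y$. It is thus the Banach space form of a conservative system with symmetric damping, of any sign. Our results are the following.

\begin{itemize}
\item Identity \eqref{GP} holds for lossless systems on every disc of gains centered at $0$ on which the closed loop is a locally bounded holomorphic family of groups (Theorem \ref{thm1}). For lossless feedback that is admissible as in \cite{AEO}, there is always such a disc.
\item The same theorem covers \emph{almost lossless} systems, defined in Section \ref{main}. In particular, if $\cB$ is bounded and products of $S(t)$ and $e^{is\cB}$ grow at most polynomially, then \eqref{GP} holds for all $\mu\in\C$ (Corollary \ref{cor1}). This condition does not depend on the choice of an equivalent norm.
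\item If the system is lossless, and holomorphic and contractive for $\re\mu>0$, then both tests are necessary and sufficient, at every such gain (Theorem \ref{thm2}). For this class the three additional requirements of \cite{AEO} disappear.
\end{itemize}
Unlike \cite{AEO}, we do not allow an arbitrary contraction semigroup or an arbitrary admissible feedback. Example \ref{ex4} shows that \eqref{GP} is false in either generality.

The proof compares the closed loop with the closed loop of gain $-\bar\mu$ run backward in time, which replaces the Hilbert space adjoint. Three known ideas are adapted. The first is Neeb's polar decomposition for Banach--Lie groups \cite{Ne}. The second is the two-norm argument of Krein and Lax \cite{Kr,La}, together with Hulanicki's use of polynomial growth \cite{Hul}. The third is a smoothing conjugation modeled on quasi-adiabatic continuation \cite{HW}. The versions that we need are proved below.

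Section 2 contains the tools and the two theorems. Section 3 treats the bilinear system \eqref{S}, and then transport, wave and Schr\"odinger equations.

\section{The main results}

\subsection{Preliminaries on semigroups and numerical ranges}

The letter $c$ denotes positive constants which may change from line to line.

\begin{itemize}
\item Let $L$ generate a $C_0$-semigroup $T(t)$. The spectral radius of $T(t)$ is $e^{t\omega_0(L)}$. The number $s_0(L)$ is the infimum of all $\omega$ such that $R(\lambda,L)$ exists and is uniformly bounded for $\re\lambda>\omega$. One has $s_0(L)\le\omega_0(L)$, and $\omega_0(L)$ is finite if $T$ is a group.

\item The duality set of $y$ is $J(y)=\{y^*\in X^*:\langle y,y^*\rangle=\|y\|^2=\|y^*\|^2\}$. A bounded operator $K$ is Hermitian if $\langle Ky,y^*\rangle\in\R$ for all $y$ and all $y^*\in J(y)$; see \cite{BD}.

\item A \emph{scale} is a sequence of norms on $X$ such that, for some $N\ge0$,
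\begin{equation}\label{scale}
\|y\|\le\|y\|_n\le c\,n^N\|y\|,\qquad n\ge1,\ y\in X.
\end{equation}
The associated operator norms are also written $\|\cdot\|_n$. Put
$$\|K\|_*=\sup_n\|K\|_n,\qquad |K|_\infty=\limsup_n\|K\|_n .$$
The operators with $\|K\|_*<\infty$ form a Banach algebra $\cA_0$, on which $|\cdot|_\infty$ is a continuous submultiplicative seminorm. If $|K|_\infty<1$, then $I-K$ is invertible in $\cA_0$: use the Neumann series for large $n$, and equivalence of norms for the other $n$.

Strong integrals can be estimated in $\|\cdot\|_*$ under the integral sign. By Cauchy's estimates, a holomorphic $\cL(X)$-valued function which is locally bounded in $\cA_0$ is holomorphic in $\cA_0$.

\item Let $J_n$ be the duality map of $\|\cdot\|_n$, and set
$$d_n(K)=\sup\{|\im\langle Ky,y^*\rangle|:\ \|y\|_n=1,\ y^*\in J_n(y)\}.$$
This is a real seminorm, bounded by $\|K\|_n$, which can also be estimated under a strong integral. The Lumer--Phillips theorem gives $\|e^{isK}\|_n\le e^{|s|d_n(K)}$ for $s\in\R$. Let $K(r)$ be norm continuous, and let $U'=iKU$ or $U'=iUK$ with $U(0)=I$. Approximating $U$ by products of exponentials, we get
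\begin{equation}\label{LP}
\|U(r)^{\pm1}\|_n\le\exp\Big|\int_0^r d_n(K(\tau))\,d\tau\Big|.
\end{equation}
Conversely, if $h>0$ and $u_\pm=I\pm ihK+E_\pm$, then taking the real part of $\langle u_\pm y,y^*\rangle$ gives
\begin{equation}\label{conv}
h\,d_n(K)\le\max_\pm\big(\|u_\pm\|_n-1+\|E_\pm\|_n\big).
\end{equation}

\item We denote by $\cH_0$ the real vector space of all $K\in\cA_0$ such that $d_n(K)=O(n^{-\alpha})$ for some $\alpha>0$. For the constant scale $\|\cdot\|_n=\|\cdot\|$, it is the space of Hermitian operators.
\end{itemize}

\begin{lemma}\label{lem1}
{\rm(i)} If $H,K\in\cH_0$, then $i(HK-KH)\in\cH_0$.

{\rm(ii)} Let $F$ and $F^{-1}$ be bounded holomorphic $\cA_0$-valued functions on a neighborhood of $i[-\nu_1,\nu_1]$. Suppose that $\|F(i\nu)^{\pm1}\|_n\le1+cn^{-\alpha}$ for $|\nu|\le\nu_1$. Then
$$d_n\big((F^{-1}F')(i\nu)\big)+d_n\big((F'F^{-1})(i\nu)\big)\le c'n^{-\alpha/2},\qquad|\nu|\le\nu_1/2,$$
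where $c'$ depends only on $\nu_1$, the neighborhood and the stated bounds.
\end{lemma}

\begin{proof}
(i) Let $d_n(H)+d_n(K)\le cn^{-\alpha}$. For $0<h\le1$ put
$$u_+=e^{i\sqrt hH}e^{i\sqrt hK}e^{-i\sqrt hH}e^{-i\sqrt hK},\qquad u_-=u_+^{-1}.$$
Then $\|u_\pm\|_n\le1+cn^{-\alpha}$, and $u_\pm=I\pm ih\cdot i(HK-KH)+O(h^{3/2})$ in $\cA_0$. Apply \eqref{conv} with $h=n^{-\alpha/2}$.

(ii) Apply \eqref{conv} to $u_\pm=F(i\nu)^{-1}F(i\nu\pm ih)$, and to the products in the opposite order, with $h=\frac12\nu_1n^{-\alpha/2}$. Here $E_\pm=O(h^2)$.
\end{proof}

The next lemma turns growth estimates for a dense set of orbits, with arbitrary constants, into an operator norm estimate. It is our form of the Krein--Lax argument.

\begin{lemma}\label{lem2}
Let $K\in\cL(X)$ and $\alpha>0$ satisfy $\|e^{isK}\|_n\le\exp(cn^{-\alpha}|s|)$ for all $n\ge1$, $s\in\R$. Let $\rho>0$, and suppose that $\sup_{r\ge0}\rho^{-r}\|e^{rK}y\|<\infty$ for all $y$ in a dense subset of $X$. Then there are an integer $m$ and finite numbers $\theta_n\to1$ such that
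$$\|e^{\zeta K}\|_n\le\theta_n\,|1+n^{-\alpha/2}\zeta|^m\rho^{\re\zeta},\qquad\re\zeta\ge0.$$
In particular $|e^K|_\infty\le\rho$.
\end{lemma}

\begin{proof}
Using \eqref{scale} with $n=\lceil(1+|s|)^{1/\alpha}\rceil$, we obtain $\|e^{isK}\|\le c(1+|s|)^{N/\alpha}$. Fix an integer $m>7N/\alpha$, and put
$$\eta_n=n^{-\alpha/2},\qquad\theta_n=\sup_{s\in\R}|1+i\eta_ns|^{-m}\|e^{isK}\|_n .$$
If $|s|\le n^{3\alpha/4}$, then $\|e^{isK}\|_n\le\exp(cn^{-\alpha/4})$. If $|s|\ge n^{3\alpha/4}$, then $\eta_n|s|\ge|s|^{1/3}$ and
$$\|e^{isK}\|_n\le cn^N\|e^{isK}\|\le c|s|^{7N/(3\alpha)}.$$
Hence $\theta_n$ is finite and tends to $1$.

For $y$ in the dense set, let $f(\zeta)=\rho^{-\zeta}(1+\eta_n\zeta)^{-m}e^{\zeta K}y$. Then
$$\|f(r+is)\|_n\le\theta_n\rho^{-r}\|e^{rK}y\|_n,\qquad r\ge0.$$
So $f$ is bounded and holomorphic in the right half-plane, with boundary values of norm at most $\theta_n\|y\|_n$. By the Phragm\'en--Lindel\"of principle this bound holds in the whole half-plane. We conclude by density.
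\end{proof}

Finally we introduce a norm in which the resolvent always controls the growth. For a closed operator $L$, $y\in D(L^2)$ and $s\in\R$, put
$$p_s(y)=\sum_{j=0}^2\|(L-is)^jy\|,\qquad
[y]_L=\inf\Big\{\sum_kp_{s_k}(y_k):\ y=\sum_ky_k\Big\}.$$
The sums are finite, with $y_k\in D(L^2)$ and $s_k\in\R$. Thus $[y]_L$ is the cost of splitting $y$ into wave packets. It is a norm on $D(L^2)$, with $\|y\|\le[y]_L\le p_s(y)$ and $[y]_{-L}=[y]_L$.

\begin{lemma}\label{lem3}
Let $L$ generate a $C_0$-semigroup $T(t)$, and let $\omega>s_0(L)$. Then
$$[T(t)y]_L\le c\,e^{\omega t}[y]_L,\qquad t\ge1,\ y\in D(L^2).$$
\end{lemma}

\begin{proof}
Replacing $L$ by $L-\omega$ changes the norms $p_s$ by factors bounded independently of $s$. So we may take $\omega=0$. Write $R(\lambda)=R(\lambda,L)$ and $M=\sup_{\re\lambda\ge0}\|R(\lambda)\|$.

Let $y\in D(L^4)$. From $\lambda R(\lambda)=I+R(\lambda)L$ on $D(L)$, we get $R(\lambda)^4y=O(|\lambda|^{-2})$ in $D(L^2)$ for $\re\lambda\ge0$. For large $\re\lambda$ this function is the Laplace transform of $t^3T(t)y/6$. Inverting the transform and moving the contour gives
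$$T(t)y=\frac3{\pi t^3}\int_\R e^{irt}R(ir)^4y\,dr,$$
a Bochner integral in $D(L^2)$. Next,
$$[R(ir)^4y]_L\le p_r(R(ir)^4y)\le c\|R(ir)^2y\|\le c\|R(ir)R(is)\|^2p_s(y),$$
and $\|R(ir)R(is)\|\le\min(M^2,2M/|r-s|)$ by the resolvent identity. Integrating in $r$, we find $[T(t)y]_L\le c\,p_s(y)$ for all $t\ge1$ and $s\in\R$. This extends to $D(L^2)$ by density. It remains to apply it to each term of a decomposition of $y$.
\end{proof}

\subsection{The stabilization results}\label{main}

Let $\D=\{\mu\in\C:|\mu|<\mu_0\}$, where $0<\mu_0\le\infty$. We use only the following properties of \eqref{SF}.

\medskip

$(h_1)$ Well-posedness: for $\mu\in\D$ the operator $A_\mu$ generates a $C_0$-group $T_\mu(t)$, with $T_0=S$, and $\mu\mapsto T_\mu(t)\in\cL(X)$ is holomorphic for each $t\in\R$.

\medskip

$(h_2)$ The system is \emph{almost lossless}: there are a scale and $\nu_0\in(0,\mu_0)$ such that
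\begin{gather}
\sup\{\|T_\mu(t)\|_*:\ |t|\le1,\ |\mu|\le r\}<\infty\quad\text{for every }r<\mu_0,\label{h2a}\\
\|T_{i\nu}(t)\|_n\le1+c/n\quad\text{for }n\ge1,\ |t|\le1,\ \nu\in[-\nu_0,\nu_0].\label{h2b}
\end{gather}
The system is \emph{lossless} if this holds for the constant scale. In that case \eqref{h2b} says that $T_{i\nu}$ is a group of isometries.

\medskip

These assumptions allow unbounded feedback. Suppose that $S$ is isometric and that $B,C$ satisfy the compatibility and joint $L^1$-admissibility conditions of \cite{AEO}. Thus, on some interval $0\le t\le\tau$, the input, output and input-output maps $\Phi_t,\Psi_t,\mathbb F_t$ have norms at most $M$. By the Weiss--Staffans theorem \cite{ABE}, for $|\mu|<1/M$ the operator $A_\mu=(A_{-1}-\mu BC)|_X$ generates the semigroup given by
\begin{equation}\label{WS}
T_\mu(t)=S(t)-\mu\Phi_t(I+\mu\mathbb F_t)^{-1}\Psi_t,\qquad0\le t\le\tau.
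\end{equation}
For $|\mu|<\mu_0=1/(M+M^2)$ the last term has norm less than $1$, so $T_\mu(t)$ is invertible. Hence $(h_1)$ and \eqref{h2a} hold for the constant scale. The system is then lossless if $\re\langle A_{i\nu}y,y^*\rangle=0$ for all small real $\nu$, all $y\in D(A_{i\nu})$ and $y^*\in J(y)$.

\begin{theorem}\label{thm1}
Let $X$ be any complex Banach space, and assume $(h_1)$ and $(h_2)$. Then
$$\omega_0(A_\mu)=s_0(A_\mu)\qquad\text{for every }\mu\in\D.$$
In particular, for $\mu\in\D$ the system \eqref{SF} is exponentially stable if and only if $R(\lambda,A_\mu)$ exists and is uniformly bounded for $\re\lambda>0$.
\end{theorem}

\begin{proof}
\emph{Step 1. An algebra of smooth operators.}
Let $\cA$ be the set of $K\in\cA_0$ such that $K(t)=S(t)KS(-t)$ is of class $C^2$ with values in $\cA_0$. It is a Banach algebra for the norm $\sum_{j=0}^2\|K^{(j)}(0)\|_*/j!$. An element of $\cA$ which is invertible in $\cA_0$ is invertible in $\cA$. Therefore
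\begin{equation}\label{inv}
K\in\cA,\quad|K|_\infty<1\quad\Longrightarrow\quad I-K\text{ is invertible in }\cA.
\end{equation}

A vector $y$ lies in $D(A^2)$ exactly when $t\mapsto e^{-ist}S(t)y$ is $C^2$, and the derivatives at $0$ are then $(A-is)^jy$. Write $[K]$ for the operator norm of $K$ on $(D(A^2),[\,\cdot\,]_A)$. Since $e^{-ist}S(t)Ky=K(t)e^{-ist}S(t)y$, the Leibniz rule gives $[K]\le c\|K\|_\cA$.

Let $\cH$ be the closure of $\cH_0\cap\cA$ in $\cA$. By Lemma \ref{lem1}, it is a real Banach space which is stable under $(H,K)\mapsto i(HK-KH)$. For $H\in\cH$ we have $d_n(H)\to0$, and so $|e^{isH}|_\infty\le1$ for $s\in\R$. By \eqref{inv}, the spectrum of $H$ in $\cA$ is real. We claim that
\begin{equation}\label{krein}
|e^H|_\infty^2\le[e^{2H}],\qquad H\in\cH.
\end{equation}
Both sides are continuous on $\cA$, so we may assume that $H\in\cH_0\cap\cA$. Let $\rho=[e^{2H}]^{1/2}$. For $y\in D(A^2)$ and integers $k\ge0$ we have $\|e^{2kH}y\|\le\rho^{2k}[y]_A$. Thus Lemma \ref{lem2} applies and gives \eqref{krein}.

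\medskip

\emph{Step 2. Smoothing the feedback.}
Put $\gamma_\mu(t)=(\partial_\mu T_\mu(t))T_\mu(-t)$. By Cauchy's formula and \eqref{h2a}, this function is locally bounded in $\cA_0$, holomorphic in $\mu$ and strongly continuous in $t$. The group law gives
\begin{equation}\label{coc}
\gamma_\mu(t+\tau)=\gamma_\mu(t)+T_\mu(t)\gamma_\mu(\tau)T_\mu(-t).
\end{equation}
Fix $0\le\chi\in C_c^\infty(0,1)$ with integral $1$, and let $\Gamma_\mu=\int\chi(\tau)\gamma_\mu(\tau)\,d\tau$. The equation
$$\partial_\mu V_\mu=\Gamma_\mu V_\mu,\qquad V_0=I,$$
has a holomorphic solution on $\D$, with invertible values in $\cA_0$. Define
$$\widetilde T_\mu(t)=V_\mu^{-1}T_\mu(t)V_\mu,\qquad G_\mu(t)=\widetilde T_\mu(t)S(-t).$$
Differentiating and using \eqref{coc}, we obtain
\begin{align*}
(\partial_\mu G_\mu(t))G_\mu(t)^{-1}
&=V_\mu^{-1}\big(\gamma_\mu(t)+T_\mu(t)\Gamma_\mu T_\mu(-t)-\Gamma_\mu\big)V_\mu\\
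&=V_\mu^{-1}\Big(\int\big(\chi(\tau-t)-\chi(\tau)\big)\gamma_\mu(\tau)\,d\tau\Big)V_\mu .
\end{align*}
The right side is holomorphic in $\mu$ and $C^\infty$ in $(\mu,t)$, for the norm of $\cA_0$. Since $G_0(t)=I$, the same is true of $G_\mu(t)^{\pm1}$. This has two consequences.

First, let $\widetilde A_\mu=V_\mu^{-1}A_\mu V_\mu$. Apply the Leibniz rule to
$$e^{-ist}\widetilde T_\mu(t)y=G_\mu(t)\,e^{-ist}S(t)y$$
and to the inverse relation. It shows that $D(\widetilde A_\mu^2)=D(A^2)$, and that the norms $p_s$ of $\widetilde A_\mu$ and $A$ are equivalent uniformly in $s$. So $[\,\cdot\,]_{\widetilde A_\mu}$ is equivalent to $[\,\cdot\,]_A$. Similarity does not change $s_0$. Hence Lemma \ref{lem3} gives, for $\omega>s_0(A_\mu)$ and $\omega'>s_0(-A_{-\bar\mu})$,
\begin{equation}\label{packet}
[\widetilde T_{-\bar\mu}(-t)\widetilde T_\mu(t)]\le c\,e^{(\omega+\omega')t},\qquad t\ge1,
\end{equation}
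with $c$ independent of $t$.

Second, $S(h)G_\mu(t)S(-h)=G_\mu(h)^{-1}G_\mu(t+h)$. Therefore, for fixed $t$, the function
\begin{equation}\label{F}
F(\mu)=S(-t)\widetilde T_\mu(t)=G_\mu(-t)^{-1}
\end{equation}
is holomorphic on $\D$ with invertible values in $\cA$, and $F(0)=I$.

Now consider imaginary gains. By \eqref{h2b} and Lemma \ref{lem1}(ii), we have $d_n(\gamma_{i\nu}(\tau))\le cn^{-1/2}$ for $0\le\tau\le1$ and $|\nu|\le\nu_0/2$. The same bound holds for $\Gamma_{i\nu}$, so \eqref{LP} gives $\|V_{i\nu}^{\pm1}\|_n\le1+cn^{-1/2}$. It follows that $\|F(i\nu)^{\pm1}\|_n\le1+c_tn^{-1/2}$. A second use of Lemma \ref{lem1}(ii) shows that $Z=F^{-1}F'$ satisfies
\begin{equation}\label{Z}
Z(i\nu)\in\cH,\qquad|\nu|\le\nu_0/4.
\end{equation}

\medskip

\emph{Step 3. Polar decomposition.}
Fix $t$ and $\mu\in\D$. We prove that there are $H\in\cH$ and an invertible $U\in\cA$ with
\begin{equation}\label{polar}
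F(\mu)=Ue^H,\qquad F(-\bar\mu)=Ue^{-H},\qquad|U^{\pm1}|_\infty\le1.
\end{equation}
By \eqref{Z}, we have $Z(z)=\sum_j(z/i)^jZ_j$ on $\D$, with $Z_j\in\cH$. For $0\le r\le1$ put $F_+(r)=F(r\mu)$ and $F_-(r)=F(-r\bar\mu)$. Separate the real and imaginary parts of the scalar coefficients in the series for $\mu Z(r\mu)$. Since $-\bar\mu/i=\overline{\mu/i}$, this gives analytic functions $P,Q:[0,1]\to\cH$ such that
$$F_\pm^{-1}F_\pm'=\pm P+iQ.$$

For $H\in\cH$ let $\Theta$ be the operator $K\mapsto HK-KH$. Its even powers map $\cH$ into $\cH$, and its odd powers map $\cH$ into $i\cH$. Consider in $\cH$ the differential equation
\begin{equation}\label{ode}
\frac{\sinh\Theta}{\Theta}H'=(\cosh\Theta)P+i(\sinh\Theta)Q,\qquad H(0)=0,
\end{equation}
where functions of $\Theta$ are defined by their power series. The operator on the left is invertible on $\cH$ when $H$ is small. So \eqref{ode} has a solution for small $r\ge0$. Set $U_\pm=F_\pm e^{\mp H}$. The formula for the derivative of the exponential, followed by \eqref{ode}, gives
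\begin{align*}
U_\pm^{-1}U_\pm'&=e^{\pm\Theta}(\pm P+iQ)-\frac{e^{\pm\Theta}-1}{\Theta}H'\\
&=(\sinh\Theta)P+i(\cosh\Theta)Q-\frac{\cosh\Theta-1}{\Theta}H'.
\end{align*}
The last expression belongs to $i\cH$ and does not depend on the sign. Hence $U_+=U_-$, and $W:=F_-^{-1}F_+$ equals $e^{2H}$ for small $r$.

Let $\mathcal I$ be the largest subinterval of $[0,1]$ containing $0$ on which the spectrum of $W(r)$ in $\cA$ avoids $(-\infty,0]$. It is relatively open. On $\mathcal I$ define, with the principal logarithm,
$$H=\tfrac12\operatorname{Log}W,\qquad U=F_+e^{-H}=F_-e^{H},\qquad K=-iU^{-1}U'.$$
These functions are real analytic, and $H$ and $K$ take values in the closed real subspace $\cH$ for small $r$. They therefore do so on all of $\mathcal I$. By \eqref{LP} and dominated convergence, $|U^{\pm1}|_\infty\le1$ on $\mathcal I$. In particular $|e^{-H}|_\infty\le|F_+^{-1}|_\infty\le c$ on $\mathcal I$.

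It remains to see that $r^*=\sup\mathcal I$ belongs to $\mathcal I$. Let $a\in\R$. The spectrum of $H$ is real, and $1/\cosh x=\int_\R e^{isx}(2\cosh\frac{\pi s}2)^{-1}ds$ for $|\im x|<\pi/2$. The holomorphic functional calculus thus gives, on $\mathcal I$,
$$(e^{2a}+W)^{-1}=\frac{e^{-a}e^{-H}}2\int_\R\frac{e^{is(H-a)}}{2\cosh(\pi s/2)}\,ds .$$
So $|(e^{2a}+W(r))^{-1}|_\infty\le ce^{-a}$, uniformly for $r\in\mathcal I$. Choosing $r$ close to $r^*$ and using \eqref{inv}, we see that $e^{2a}+W(r^*)$ is invertible in $\cA$. As $W(r^*)$ is invertible too, $r^*\in\mathcal I$. Hence $\mathcal I=[0,1]$, and $r=1$ gives \eqref{polar}.

\medskip

\emph{Step 4. Conclusion.}
Let $t\ge1$. By \eqref{F} and \eqref{polar},
$$\widetilde T_\mu(t)=S(t)Ue^H,\qquad\widetilde T_{-\bar\mu}(-t)=e^HU^{-1}S(-t),$$
and so $\widetilde T_{-\bar\mu}(-t)\widetilde T_\mu(t)=e^{2H}$. We have $|S(\pm t)|_\infty\le1$ by \eqref{h2b}, and the spectral radius of an operator on $X$ is at most its seminorm $|\cdot|_\infty$. Let $\beta=\max\{\omega_0(A_\mu),\omega_0(-A_{-\bar\mu})\}$. Then \eqref{krein} and \eqref{packet} yield
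$$e^{2\beta t}\le|e^H|_\infty^2\le[e^{2H}]\le c\,e^{(\omega+\omega')t},$$
with $c$ independent of $t$. Letting $t\to\infty$, and then letting $\omega$ and $\omega'$ decrease, we get
$$2\beta\le s_0(A_\mu)+s_0(-A_{-\bar\mu}).$$
Each term on the right is at most $\beta$, which is finite. Hence $s_0(A_\mu)=\beta\ge\omega_0(A_\mu)$. The last assertion follows because a resolvent bound on $\re\lambda>0$ implies $s_0(A_\mu)<0$, by the Neumann series.
\end{proof}

At large gains a boundary feedback may destroy the group property. For dissipative feedback the stability criterion still holds there. We add the following assumption, where $\C_+=\{\re\mu>0\}$.

\medskip

$(h_3)$ Passivity: for $\mu\in\C_+$ the operator $A_\mu$ generates a contraction $C_0$-semigroup $T_\mu$, and $\mu\mapsto T_\mu(t)$ is holomorphic on $\D\cup\C_+$ for each $t\ge0$.

\medskip

Define the observability operator
$$\mathcal O_\tau=-S(-\tau)\,\partial_\mu T_\mu(\tau)|_{\mu=0}.$$
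In the setting of \eqref{WS} it involves only the undamped motion, since $\mathcal O_\tau y=\int_0^\tau S_{-1}(-t)BCS(t)y\,dt$ for $y\in D(A)$.

\begin{theorem}\label{thm2}
Assume $(h_1)$ and $(h_3)$, and suppose that the system is lossless. The following are equivalent.
\begin{itemize}
\item[(a)] System \eqref{SF} is exponentially stable for some $\mu\in\C_+$.
\item[(b)] System \eqref{SF} is exponentially stable for every $\mu\in\C_+$.
\item[(c)] For some $\mu\in\C_+$ and $\kappa>0$,
$$\|(is-A_\mu)y\|\ge\kappa\|y\|,\qquad s\in\R,\ y\in D(A_\mu).$$
\item[(d)] For some $\tau,\delta>0$,
$$\re\langle\mathcal O_\tau y,y^*\rangle\ge\delta\|y\|^2,\qquad y\in X,\ y^*\in J(y).$$
\end{itemize}
\end{theorem}

\begin{proof}
Let $E:\C_+\to\cL(X)$ be holomorphic with $\|E\|\le1$. For unit vectors $y\in X$ and $y^*\in X^*$, the function $1-\re\langle E(\cdot)y,y^*\rangle$ is harmonic and nonnegative. Apply Harnack's inequality and take the infimum over $y,y^*$. This gives
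\begin{equation}\label{harn}
1-\|E(\mu')\|\ge c(\mu,\mu')\big(1-\|E(\mu)\|\big),
\end{equation}
where $c(\mu,\mu')>0$ does not depend on $E$ and equals $\min(\mu/\mu',\mu'/\mu)$ for real gains.

(a)$\Rightarrow$(b). Apply \eqref{harn} to $E(z)=T_z(\tau)$, with $\tau$ such that $\|T_\mu(\tau)\|<1$.

(b)$\Rightarrow$(c). The resolvent of an exponentially stable semigroup is bounded on $i\R$.

(c)$\Rightarrow$(a). For $\varepsilon=\kappa/3$ we have $\|\varepsilon R(\varepsilon+is,A_\mu)\|\le1/2$ for all $s$. Fix $\mu'\in\D\cap\C_+$, and apply \eqref{harn} to $E(z)=\varepsilon R(\varepsilon+is,A_z)$. We get $q\in(0,1)$ such that $\|R(\varepsilon+is,A_{\mu'})\|\le q/\varepsilon$ for all $s$. By the Neumann series, this resolvent is uniformly bounded for $|\re\lambda-\varepsilon|\le\varepsilon/\sqrt q$. It is also bounded for $\re\lambda\ge\varepsilon$, by contractivity. So $s_0(A_{\mu'})<0$, and Theorem \ref{thm1} gives (a).

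(b)$\Rightarrow$(d). Choose $\tau$ with $\delta:=1-\|T_1(\tau)\|>0$. By \eqref{harn}, $\|T_\mu(\tau)\|\le1-\delta\mu$ for $0<\mu<1$. Also
\begin{equation}\label{first}
S(-\tau)T_\mu(\tau)=I-\mu\mathcal O_\tau+O(\mu^2).
\end{equation}
Apply this to $y$, pair with $y^*\in J(y)$ and let $\mu\to0^+$.

(d)$\Rightarrow$(a). We have $\|e^{-\mu\mathcal O_\tau}\|\le e^{-\mu\delta}$ for $\mu>0$. By \eqref{first}, $\|T_\mu(\tau)\|\le e^{-\mu\delta}+O(\mu^2)$, which is less than $1$ for small $\mu>0$.
\end{proof}

\begin{remark}
For self-adjoint Miyadera damping in Hilbert space, a comparison of energy losses with the same factor $\min(\mu/\mu',\mu'/\mu)$ is proved in \cite[Proposition 3.1]{CO} by energy identities. Inequality \eqref{harn} is its counterpart without an inner product.
\end{remark}

\section{Applications}

\subsection{Stabilization of bilinear systems}

In this subsection $A_\mu=A-\mu\cB$, with domain $D(A)$. We begin with a bounded control operator. To each product
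$$w=S(t_k)e^{is_k\cB}\cdots S(t_1)e^{is_1\cB},\qquad t_j,s_j\in\R,$$
we attach the length $\ell(w)=\sum_j(|t_j|+|s_j|)$.

\begin{corollary}\label{cor1}
Let $A$ generate a $C_0$-group and let $\cB\in\cL(X)$. Suppose that $\|w\|\le c(1+\ell(w))^N$ for all such products. Then
$$\omega_0(A-\mu\cB)=s_0(A-\mu\cB)\qquad\text{for all }\mu\in\C.$$
This holds in particular if $S$ is isometric and $\cB$ is Hermitian.
\end{corollary}

\begin{proof}
Assumption $(h_1)$ holds with $\mu_0=\infty$. The norms
$$\|y\|_n=\sup_we^{-\ell(w)/n}\|wy\|$$
form a scale, for which $\|S(t)\|_n\le e^{|t|/n}$ and $\|e^{is\cB}\|_n\le e^{|s|/n}$. Lemma \ref{lem2}, with $K=\pm\cB$ and $\rho=e^{\|\cB\|}$, bounds $\|e^{\zeta\cB}\|_n$ uniformly for $n\ge1$ and $|\zeta|=1$. By Cauchy's formula, $\|\cB\|_*<\infty$. The Trotter product formula now gives
$$\|T_\mu(t)\|_n\le e^{(1+|\mu|\|\cB\|_*)|t|},\qquad\|T_{i\nu}(t)\|_n\le e^{(1+|\nu|)|t|/n}.$$
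So $(h_2)$ holds and Theorem \ref{thm1} applies.
\end{proof}

\begin{remark}
On a Hilbert space, every group generator is the sum of a skew-adjoint operator and a bounded self-adjoint operator, for some equivalent inner product \cite{Haa}. Corollary \ref{cor1} therefore contains the classical identity \eqref{GP} for groups.
\end{remark}

Now let $S$ be a group of isometries, and let $\cB\in\cL(D(A),X)$ satisfy the following conditions.

\medskip

$(m_1)$ $\int_0^h\|\cB S(t)y\|\,dt\le k(h)\|y\|$ for $y\in D(A)$, where $k(h)\to0$ as $h\to0^+$.

\medskip

$(m_2)$ $\langle\cB y,y^*\rangle\in\R$ for $y\in D(A)$ and $y^*\in J(y)$.

\medskip

The estimate in $(m_1)$ also holds on $[-h,0]$. By the Miyadera--Voigt theorem \cite[Section III.3]{EN}, $A_\mu$ generates a group for every $\mu\in\C$. More generally, for $v\in L^\infty(0,\tau;\C)$ the mild solution $y(\tau)=Y_vy_0$ of \eqref{S} is given by the Dyson--Phillips series on successive intervals of length $h$, where $k(h)\|v\|_\infty<1$. Its $j$-th term is $j$-linear in $v$ and has norm at most $(k(h)\|v\|_\infty)^j$. Hence $Y_v$ is holomorphic in $v$ and bounded on bounded sets. In particular $(h_1)$ holds with $\mu_0=\infty$. By $(m_2)$, both $A_{i\nu}$ and $-A_{i\nu}$ are dissipative, so the system is lossless.

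The next result is a test of Hautus type. It examines $\cB$ only on approximate eigenvectors of $A$, and $\cB$ may change sign elsewhere.

\begin{corollary}\label{cor2}
Let $S$ be a group of isometries and assume $(m_1)$, $(m_2)$. Then \eqref{GP} holds for all $\mu\in\C$. Suppose in addition that there are $\varepsilon,\delta>0$ with the following property: whenever $y\in D(A)$, $s\in\R$ and $\|(A-is)y\|\le\varepsilon\|y\|$, some $y^*\in J(y)$ satisfies $\langle\cB y,y^*\rangle\ge\delta\|y\|^2$. Then $\omega_0(A_\mu)\le-\delta\mu$ for all small $\mu>0$.
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{thm1}. By $(m_1)$, the operators $\cB R(1+is,A)$ are uniformly bounded. So $\|\cB y\|\le c(\|y\|+\|(A-is)y\|)$ for all $s$.

Let $\lambda=a+is$ with $a\ge0$. Suppose that $\|y\|=1$ and that $f=(\lambda-A_\mu)y$ has norm less than $\delta\mu$. Since $a\le\|(\lambda-A)y\|$, we have
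$$\|(A-is)y\|\le2\|(\lambda-A)y\|\le2\delta\mu+2c\mu\big(1+\|(A-is)y\|\big).$$
For small $\mu$ this forces $\|(A-is)y\|\le\varepsilon$. Then
$$\|f\|\ge\re\langle f,y^*\rangle=a+\mu\langle\cB y,y^*\rangle\ge\delta\mu,$$
a contradiction. So $\lambda-A_\mu$ is bounded below by $\delta\mu$ on the closed right half-plane. This half-plane is connected and meets the resolvent set, hence lies in it. The Neumann series gives $s_0(A_\mu)\le-\delta\mu$.
\end{proof}

For nonnegative $\cB$, no bounded control law can stabilize uniformly unless the constant ones already do.

\begin{corollary}\label{cor3}
Let $S$ be a group of isometries, assume $(m_1)$, and suppose that $\langle\cB y,y^*\rangle\ge0$ for all $y\in D(A)$, $y^*\in J(y)$. The following are equivalent to each other and to condition {\rm(c)} of Theorem \ref{thm2}.
\begin{itemize}
\item[(i)] There are $\tau,R>0$ and $q<1$ such that, for each $y_0$, some control with $\|v\|_\infty\le R$ gives $\|y(\tau)\|\le q\|y_0\|$ in \eqref{S}.
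\item[(ii)] Every constant control $v=-\mu<0$ stabilizes \eqref{S} exponentially.
\item[(iii)] There are $\tau,\delta>0$ such that
$$\int_0^\tau\langle\cB S(t)y,S(-t)^*y^*\rangle\,dt\ge\delta\|y\|^2,\qquad y\in D(A),\ y^*\in J(y).$$
\end{itemize}
\end{corollary}

Since $S(-t)^*y^*\in J(S(t)y)$, condition (iii) is the observability inequality of \cite{AEO}, for the selections of the duality map that are transported by the free motion.

\begin{proof}
Assumption $(h_3)$ holds by dissipativity. Condition (iii) says that $\mathcal O_\tau-\delta$ is accretive on $D(A)$, hence on $X$. In view of Theorem \ref{thm2}, only (i)$\Rightarrow$(ii) needs a proof.

The operator $Y_v$ is a contraction if $\re v\le0$. This is clear for step functions, and follows in general by dominated convergence. Suppose that (i) holds and (ii) fails. Then $\|T_1(\tau)\|=1$ by Theorem \ref{thm2}. Choose unit vectors $y_j,y_j^*$ with $\langle T_1(\tau)y_j,y_j^*\rangle\to1$, and let $v_j$ be the control given by (i) for $y_j$. The entire functions
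$$g_j(z)=\langle Y_{-1+z(1+v_j)}\,y_j,y_j^*\rangle$$
are locally uniformly bounded. They satisfy $|g_j(z)|\le1$ for $|z|\le1/(1+R)$, and $g_j(0)\to1$. By Montel's theorem and the maximum principle, $g_j\to1$ on $\C$. This contradicts $|g_j(1)|\le q$.
\end{proof}

\subsection{Examples}

The first three examples show how the assumptions are checked in nonreflexive spaces. The last one shows that they cannot be dropped. We write $\T=\R/2\pi\mathbb Z$.

\begin{example}
Let $E$ be a Hilbert space, $\Lambda$ a self-adjoint operator on $E$, and $0\le K\in\cL(E)$ with $K\ne0$. In $X=L^1(0,1;E)$ consider
$$y_t=-y_x+i\Lambda y,\qquad y(0,t)-y(1,t)=-\mu K\big(y(0,t)+y(1,t)\big).$$
Put $R_\mu=(I+\mu K)^{-1}(I-\mu K)$. For $0\le t\le1$,
$$(T_\mu(t)y)(x)=\begin{cases}e^{it\Lambda}y(x-t),&x>t,\\ e^{ix\Lambda}R_\mu e^{i(t-x)\Lambda}y(1+x-t),&x<t.\end{cases}$$
The operator $R_\mu$ is invertible for $|\mu|<1/\|K\|$, unitary for imaginary $\mu$, and contractive for $\mu\in\C_+$. So the system is lossless and passive, and both theorems apply. Here the domain of $A_\mu$ varies with the gain, which is excluded in \cite{AEO}, and the closed loop is not a group at $\mu=1/\|K\|$.
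\end{example}

\begin{example}
Let $a\in C(\T)$ be real, of any sign. In the variables $y_\pm=u_t\pm u_x$, the string $u_{tt}-u_{xx}+\mu au_t=0$ becomes
$$\partial_ty_\pm=\pm\partial_xy_\pm-\tfrac\mu2a\,(y_++y_-).$$
Take $X=C(\T)^2$ with the maximum norm. For $\mu=i\nu$ the $L^2$ norm is conserved, but in general the norm of $X$ is not. Let $|\nu|\le1$ and $0\le t\le1$. Integration along a characteristic gives
$$|y_+(x,t)|\le\|y_0\|+c\int_0^t|y_-(x+t-s,s)|\,ds.$$
This path is transversal to the characteristics of $y_-$. Inserting Duhamel's formula for $y_-$ therefore bounds the integral by $c\|y_0\|_{L^2}$. The same argument applies to $y_-$ and to negative times. Thus
$$\|T_{i\nu}(t)y_0\|\le\|y_0\|+c\|y_0\|_{L^2},\qquad|t|\le1,$$
and $(h_2)$ holds for the scale $\|y\|_n=\|y\|+n\|y\|_{L^2}$. Theorem \ref{thm1} gives \eqref{GP} for all gains, in agreement with the results of \cite{Li} on hyperbolic systems.
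\end{example}

\begin{example}
Let $X$ be the Wiener algebra of absolutely convergent Fourier series on $\T^d$, and consider
$$y_t=i\Delta y+v(t)b(x)y,$$
where $b\in C^m(\T^d)$ is real and $m>d/2$. The group $S$ is isometric. For nonconstant $b$, the group $e^{isb}$ is unbounded on $X$ by the Beurling--Helson theorem \cite[Chapter 4]{Ru}. So the system is not lossless for any equivalent norm.

Let $e_k=e^{ik\cdot x}$ and $N_j(f)=\sum_{|\beta|=j}\|\partial^\beta(e_{-k}f)\|_{L^2}$. These seminorms are invariant under $S(t)$. Along the flow $f'=\pm ibf$, the quantity $N_0$ is constant and $|N_j'|\le c\sum_{l<j}N_l$ for $j\le m$, with $c$ independent of $k$. By induction, $N_j(we_k)\le c(1+\ell(w))^j$. Since $H^m(\T^d)$ embeds in $X$,
$$\|w\|=\sup_k\|e_{-k}\,we_k\|\le c(1+\ell(w))^m .$$
By Corollary \ref{cor1}, the resolvent determines the growth bound in $X$ for every constant control.
\end{example}

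\begin{example}\label{ex4}
We use the Wiener--Pitt phenomenon. There is a symmetric probability measure $\sigma$ on $\T$ whose convolution powers $\delta_0,\sigma,\sigma*\sigma,\dots$ are mutually singular \cite[Section 5.3]{Ru}. In $X=L^1(\T)$ take
$$A=\partial_x,\qquad\cB y=y+i\varepsilon\,\sigma*y,\qquad0<\varepsilon\le1.$$
The group $S$ is isometric, the numerical range of $\cB$ lies in the disc $|z-1|\le\varepsilon$, and $\|w\|\le e^{\varepsilon\ell(w)}$ for all products $w$.

Let $\mu>0$. Mutual singularity gives $\|T_\mu(t)\|=e^{-\mu t}e^{\varepsilon\mu t}$ for $t\ge0$. On the other hand $\hat\sigma$ is real, so the eigenvalues $ik-\mu-i\varepsilon\mu\hat\sigma(k)$ of $A_\mu$ have real part $-\mu$. For $\re\lambda\ge-\mu+\eta$, with $\eta>0$, put
$$m_\lambda(k)=\frac1{\lambda+\mu-ik+i\varepsilon\mu\hat\sigma(k)},\qquad m^0_\lambda(k)=\frac1{\lambda+\mu-ik}.$$
The Fourier multiplier $m^0_\lambda$ is $R(\lambda+\mu,A)$, which has norm at most $1/\eta$. Moreover,
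$$\sum_k|m_\lambda(k)-m^0_\lambda(k)|\le\varepsilon\mu\sum_k|m_\lambda(k)m_\lambda^0(k)|$$
is bounded uniformly in $\lambda$. So the multipliers $m_\lambda$ are uniformly bounded on $L^1(\T)$, and they invert $\lambda-A_\mu$. Consequently
$$s_0(A_\mu)=-\mu<-(1-\varepsilon)\mu=\omega_0(A_\mu).$$
Thus Corollary \ref{cor1} fails under exponential growth at any positive rate.

For $\varepsilon=1$ the closed loop is a contraction semigroup which satisfies condition (c) of Theorem \ref{thm2} and is not exponentially stable. Taking it as the free motion, with zero feedback, shows that \eqref{GP} also fails when the free motion is only contractive.
\end{example}

\end{document}
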